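# Minimization or conservation: generic descent methods for lower semicontinuous convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a densely defined, lower semicontinuous convex function on a bounded, closed and convex subset $K$ of a Banach space. We study the uniformly continuous self-mappings of $K$ which do not increase $f$. For well-posed problems we show that a generic mapping, or a generic infinite product, minimizes $f$ from every point of its domain if and only if $f$ has a minimizing sequence of points of continuity. When $f$ has compact sublevel sets, we characterize the opposite behavior, in which a generic mapping preserves the value of $f$ at every point of its domain. This always happens if, in addition, $K$ is not compact. In Hilbert space it also happens for a generic nonexpansive descent mapping, without any compactness, provided that $K$ is not contained in the affine hull of the domain of $f$.

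*2020 Mathematics Subject Classification.* 47H09, 49M99, 54E52, 57N20, 90C25.

*Key words and phrases.* Convex function, descent method, generic property, infinite product, Lyapunov function, Z-set.

## 1. Introduction.

Does a typical descent method minimize a convex function? For uniformly continuous functions, affirmative answers in the sense of Baire category were given by Gabour, Reich and Zaslavski [4] and by Reich and Zaslavski [8], [9]. Continuous functions are treated in [10], and an account of the theory can be found in [12]. In [11] Reich and Zaslavski turned to lower semicontinuous functions. They proved generic convergence under two hypotheses: the minimization problem is well posed, and the function is continuous at its minimum point. The second hypothesis excludes the Dirichlet integral on $L^2$, the total variation on $L^1$, and the entropy on a set of measures.

Here we determine exactly which well-posed problems are solved by a typical descent method. We also show that for the three functionals just mentioned a typical descent method does not descend at all. Its trajectories converge to the minimum point, but the function is constant along every trajectory which starts in its domain.

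Throughout, $X$ is a real Banach space and $K\subset X$ is nonempty, bounded, closed and convex, with diameter $d_K$. The function $f:K\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and its domain $D=\{x\in K: f(x)<\infty\}$ is dense in $K$. Its infimum $\inf(f)$ is then finite. Topological notions concerning subsets of $K$ are relative to $K$. Put

$$K_t=\{x\in K: f(x)\le t\},\qquad \theta=\inf\{t\in\mathbb R:\operatorname{int}K_t\neq\emptyset\},\tag{1.1}$$

where $\inf\emptyset=+\infty$. A lower semicontinuous function is continuous at the points of a residual set, so $\theta$ is also the infimum of $f$ over the points where $f$ is finite and continuous. The problem is *well posed* if $f$ has a minimum point $x_*$ to which all minimizing sequences converge.

As in [11], let $\mathfrak A$ be the set of all uniformly continuous $A:K\to K$ such that

$$f(Ax)\le f(x)\quad\text{for all }x\in K,\tag{1.2}$$

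with the complete metric $\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|$. Let $\mathfrak M$ be the set of all sequences $\mathbf A=\{A_n\}_{n=1}^\infty\subset\mathfrak A$. Its *weak* topology is the product topology, and its *strong* topology is given by $\sup_n\rho(A_n,B_n)$. Both are completely metrizable.

A property is *generic* if it holds on a residual set. We call a subset of $\mathfrak M$ *large* if it contains a countable intersection of weakly open, strongly dense sets. Large sets are residual in both topologies.

We establish five theorems. The first identifies $\theta$ as the level at which descent stops.

**Theorem 1.1.** *Fix $x\in K$ and put $\ell=\min\{f(x),\theta\}$.*

(a) *A generic $A\in\mathfrak A$ satisfies $f(A^nx)\ge\ell$ for all $n$.*

(b) *For all $\mathbf A$ in a large set, $f(A_n\cdots A_1x)\ge\ell$ for all $n$.*

(c) *For a generic $\mathbf A$ in the weak topology, $f(A_n\cdots A_1x)\to\ell$. If $\ell>\inf(f)$, then for a generic $\mathbf A$ in this topology the sequence $\{A_n\cdots A_1x\}$ diverges.*

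In Theorem 1.1 the exceptional sets depend on $x$. The remaining results concern all initial points in $D$ simultaneously.

**Theorem 1.2.** *If the problem is well posed, then the following are equivalent.*

(a) $\theta=\inf(f)$.

(b) *For a generic $A\in\mathfrak A$, $f(A^nx)\to\inf(f)$ for every $x\in D$.*

(c) *For all $\mathbf A$ in a large set, $f(A_n\cdots A_1x)\to\inf(f)$ for every $x\in D$.*

Condition (a) is strictly weaker than continuity at $x_*$ (Example 5.3).

We call $A\in\mathfrak A$ *conservative* if $f(Ax)=f(x)$ for all $x\in D$. A *polytope* is the convex hull of a finite set. A closed set $C\subset K$ is a *Z-set* if, for each polytope $P\subset K$, the inclusion $P\to K$ is a uniform limit of continuous mappings $P\to K\setminus C$. This notion goes back to Anderson [1].

**Theorem 1.3.** *Suppose that all the sets $K_t$ are compact, and let $\inf(f)\le s<\sup_Df$. If $K_s$ is a Z-set, then a generic $A\in\mathfrak A$ maps no point of $D\setminus K_s$ into $K_s$. If it is not, then every $A$ in some nonempty open subset of $\mathfrak A$ maps a point of $D\setminus K_s$ into $K_s$.*

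*Consequently, a generic $A\in\mathfrak A$ is conservative if and only if $K_s$ is a Z-set for every $s<\sup_Df$.*

The next theorem verifies this condition in two situations. In the second we use the following property:

(H) For each $\sigma>0$ there is $\lambda_0\in(0,1)$ such that $f((1-\lambda)a+\lambda b)\ge f(a)-\sigma$ for all $a,b\in K$ and $\lambda\in[0,\lambda_0]$.

It holds, for instance, if $f$ is Lipschitz with respect to some norm in which $K$ is bounded. That norm may be much stronger than the norm of $X$.

**Theorem 1.4.** (a) *Suppose that all the sets $K_t$ are compact but $K$ is not. Then a generic $A\in\mathfrak A$ is conservative. More generally, this is true whenever the $K_t$ are compact and $f$ is not bounded above on any set $(1-\lambda)p+\lambda K$ with $p\in K$ and $0<\lambda<1$.*

(b) *Suppose that $K$ is compact and that $f$ is bounded and satisfies* (H). *Then a generic $A\in\mathfrak A$ satisfies*

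$$f(Ax)\ge\min\{f(x),\theta\}\quad\text{for all }x\in K.$$

Property (H) cannot be omitted from (b) (Example 5.4). If $G\subset\mathfrak A$ is open and dense, then each set $\{\mathbf A:A_n\in G\}$ is weakly open and strongly dense. Hence, for all $\mathbf A$ in a large set, the conclusions of Theorem 1.4 hold for all the random products $A_{r(n)}\cdots A_{r(1)}$.

Conservation is not caused by admitting mappings with a poor modulus of continuity. It persists among nonexpansive mappings, a class which contains the proximal mappings of $f$.

**Theorem 1.5.** *Let $X$ be a Hilbert space and suppose that $K$ is not contained in the affine hull of $D$. Let $K'$ be either $K$ or a set $K_c$ with $c>\inf(f)$. Let $\mathfrak N$ be the space of nonexpansive $A:K'\to K'$ which do not increase $f$, with the uniform metric. Then for a generic $A\in\mathfrak N$ there is a minimum point $x_A$ of $f$ such that $A^nx\to x_A$ uniformly on $K'$, while*

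$$f(A^nx)=f(x)\quad\text{for all }x\in K'\cap D\text{ and all }n.$$

Results in which a typical solution of an inequality satisfies the corresponding equality are known elsewhere. Eisner [3] proved that a typical linear contraction of a separable infinite-dimensional Hilbert space is unitary, with respect to the weak operator topology. Kirchheim, Spadaro and Székelyhidi [5] proved that a typical short map from a Riemannian $n$-manifold into $\mathbb R^n$ preserves lengths. Theorems 1.3–1.5 are of this kind, although their proofs do not use these results. The convergence assertion in Theorem 1.5 follows the classical argument of De Blasi and Myjak [2].

Section 2 contains five lemmata. Theorems 1.1 and 1.2 are proved in Section 3 and the other three theorems in Section 4. Section 5 consists of examples.

## 2. Auxiliary results.

We write $V(y,r)=\{x\in K:\|x-y\|<r\}$. A *cutoff* is a uniformly continuous function $\phi:K\to[0,1]$. The following facts will be used repeatedly.

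(F1) Let $A\in\mathfrak A$ and let $\phi$ be a cutoff. If $R:\{\phi>0\}\to K$ is uniformly continuous and does not increase $f$, then $(1-\phi)A+\phi R\in\mathfrak A$ by convexity. We say that this mapping is obtained by *blending* $A$ with $R$.

(F2) For fixed $n$, the product $A_n\cdots A_1$ depends continuously on its factors in the metric $\rho$. This is [11, Lemma 2.1], whose proof uses only uniform continuity.

(F3) The restriction of $f$ to a polytope contained in $D$ is continuous. Indeed, it is upper semicontinuous by [13, Theorem 10.2].

(F4) A continuous mapping of a compact metric space into $K$ is a uniform limit of continuous mappings into polytopes contained in $D$. To see this, use a partition of unity and a finite net chosen from $D$. Thus, in the definition of a Z-set, it suffices to consider $P\subset D$, and the approximating mappings may be chosen with values in polytopes contained in $D$.

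**Lemma 2.1.** *Let $A\in\mathfrak A$, let $y,z\in K$ satisfy $f(z)<f(y)$, and let $U$ be a neighborhood of $y$. Then there is $B\in\mathfrak A$ such that $By=z$, $B=A$ outside $U$, and $\rho(A,B)\le2\|Ay-z\|$.*

*Proof.* We may assume $Ay\ne z$. For all $x$ in a small ball about $y$ contained in $U$ we have $f(x)>f(z)$ and $\|Ax-z\|\le2\|Ay-z\|$. Blend $A$ with the constant $z$, using a cutoff which equals $1$ at $y$ and vanishes outside this ball. □

The next lemma adapts the familiar observation that a set of infinite codimension can be avoided by a small translation.

**Lemma 2.2.** *Suppose that $K_s$ is not a Z-set. Then there are a polytope $P\subset D$ and $\gamma\in(0,1)$ such that*

$$\big((1-\gamma)P+\gamma v\big)\cap K_s\ne\emptyset\quad\text{for every }v\in K.\tag{2.1}$$

*Moreover, $f$ is bounded above on some set $(1-\lambda)p_0+\lambda K$ with $p_0\in K$ and $0<\lambda<1$.*

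*Proof.* The mapping $p\mapsto(1-\gamma)p+\gamma v$ moves points by at most $\gamma d_K$. Hence (2.1) follows from the definition and (F4).

Let $p_0$ be a point in the interior of $P$ with respect to its affine hull. There is $\mu\in(0,1)$ such that for every $p\in P$ we can write $p_0=\mu p+(1-\mu)p'$ with $p'\in P$. Define $\lambda\in(0,1)$ by $\lambda/(1-\lambda)=\mu\gamma/(1-\gamma)$. Given $v\in K$, choose $p\in P$ with $q=(1-\gamma)p+\gamma v\in K_s$. Then

$$(1-\lambda)p_0+\lambda v=(1-\lambda)(1-\mu)p'+\frac\lambda\gamma\,q.$$

The right-hand side is a convex combination, so the value of $f$ at this point is at most $\max\{s,\max_Pf\}$. □

In the following proof the extension over skeleta is standard (compare [14]). The main point is the contraction of spheres, which alternates between losing a little height and regaining it.

**Lemma 2.3.** *If $f$ is bounded and satisfies* (H), *then $K_s$ is a Z-set for every $s<\theta$.*

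*Proof.* We prove the following assertion by induction on $k$.

$(S_k)$ For every $s<\theta$, each continuous mapping of a compact polyhedron of dimension at most $k$ into $K$ is a uniform limit of continuous mappings into $K\setminus K_s$.

Assertion $(S_0)$ holds because $K_s$ is nowhere dense. Assume $(S_{k-1})$, fix $s<t<\theta$, and let $\lambda_0$ correspond to $\sigma=t-s$ in (H).

Let $\Delta$ be a $k$-simplex, let $V$ be an open ball of $K$, and let $h_0:\partial\Delta\to V\setminus K_t$ be continuous. We claim that $h_0$ extends to a continuous mapping $\Delta\to V\setminus K_s$.

Choose $b$ and $r>0$ with $V(b,r)\subset V\setminus K_t$. Given a continuous $h_j:\partial\Delta\to V\setminus K_t$, put

$$h_j'=(1-\lambda_0)h_j+\lambda_0b.$$

By (H), the linear homotopy from $h_j$ to $h_j'$ stays in $V\setminus K_s$. This set is open and the image of $h_j'$ is compact. Therefore $(S_{k-1})$, applied at the level $t$, provides $h_{j+1}:\partial\Delta\to V\setminus K_t$ within $\lambda_0r/2$ of $h_j'$, such that the linear homotopy from $h_j'$ to $h_{j+1}$ also stays in $V\setminus K_s$. We have

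$$\sup\|h_{j+1}-b\|\le(1-\lambda_0)\sup\|h_j-b\|+\lambda_0r/2.$$

After finitely many steps, $h_j$ takes its values in the convex set $V(b,r)$. Thus $h_0$ is null-homotopic in $V\setminus K_s$, which proves the claim.

Now let $g$ be a continuous mapping of a compact polyhedron of dimension at most $k$ into $K$, and let $\epsilon>0$. Triangulate the polyhedron so that the image of each simplex has diameter less than $\epsilon$. By $(S_{k-1})$, approximate $g$ within $\epsilon$ on the $(k-1)$-skeleton by a mapping into $K\setminus K_t$. By the claim, extend this mapping over each $k$-simplex with values in $V(g(a),2\epsilon)\setminus K_s$, where $a$ is a vertex of that simplex. The result avoids $K_s$ and lies within $3\epsilon$ of $g$. This proves $(S_k)$. □

For $\inf(f)<t\le M$ and $\eta>0$ put

$$Z(t,M,\eta)=\{x\in K_M:\operatorname{dist}(x,K_t)\ge\eta\}.\tag{2.2}$$

Every point of $D\setminus K_s$, where $s\geq\inf(f)$, lies in such a set with rational parameters and $t>s$. The distance from the empty set to any set is taken to be $+\infty$.

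**Lemma 2.4.** *Suppose that all sublevel sets of $f$ are compact and that $K_s$ is a Z-set. Let $\inf(f)\le s<t\le M$, $\eta>0$ and $Z=Z(t,M,\eta)$. Then the set*

$$\{A\in\mathfrak A:\operatorname{dist}(A(Z),K_s)>0\}$$

*is open and dense.*

*Proof.* Openness is clear, and we may assume $Z\ne\emptyset$. Let $A\in\mathfrak A$ and $\epsilon>0$. Choose $z$ with $f(z)<t$ and $\gamma\in(0,1)$ with $\gamma d_K\le\epsilon$. Put $A'x=(1-\gamma)Ax+\gamma z$ and $\sigma=\gamma(t-f(z))/2$. Then $A'(K_M)\subset K_M$ and

$$f(A'x)+2\sigma\le f(x)\quad\text{for }x\notin K_t.\tag{2.3}$$

We first pass to a polytope. Cover $K_M$ by finitely many balls $V(y_i,r_i)$, where $y_i\in K_M$, $r_i<\epsilon/2$ and $f>f(y_i)-\sigma$ on $V(y_i,2r_i)$. Put

$$r=\min_ir_i,\qquad \psi_i(y)=(2r_i-\|y-y_i\|)_+,\qquad U=\{y\in K:\operatorname{dist}(y,K_M)\le r/2\}.$$

On $U$ we have $\sum_i\psi_i\ge r/2$. Hence $\pi y=\sum_i\psi_i(y)y_i/\sum_i\psi_i(y)$ defines a Lipschitz mapping of $U$ into $P=\operatorname{conv}\{y_i\}$. It satisfies

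$$\|\pi y-y\|\le\epsilon,\qquad f(\pi y)\le f(y)+\sigma.\tag{2.4}$$

By (F4), there are a polytope $Q$ with $P\subset Q\subset D$ and a continuous $g:P\to Q\setminus K_s$ such that $\|g(p)-p\|\le\epsilon$. Put $b(p)=\max\{f(p)+\sigma,t\}$ and

$$F(p,\lambda)=f\big(p+\lambda(g(p)-p)\big)-b(p),\qquad p\in P,\ \lambda\in[0,1].$$

This function is continuous by (F3), convex in $\lambda$, and negative at $\lambda=0$. Let $\lambda(p)$ be the largest $\lambda$ with $F(p,\lambda)\le0$. Then $F(p,\lambda)<0$ for $\lambda<\lambda(p)$ and $F(p,\lambda)>0$ for $\lambda>\lambda(p)$. It follows that $\lambda(p)$ is continuous.

Set $h(p)=p+\lambda(p)(g(p)-p)$. For each $p$, either $h(p)=g(p)$ or $f(h(p))=b(p)>s$. Hence the compact set $h(P)$ is disjoint from $K_s$.

Choose $\eta'\in(0,\eta)$ so that $A'x\in U$ whenever $\operatorname{dist}(x,Z)<\eta'$. Put $\phi(x)=(1-\operatorname{dist}(x,Z)/\eta')_+$ and $R=h\pi A'$. If $\phi(x)>0$, then $x\notin K_t$, and (2.3) and (2.4) give

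$$f(Rx)\le\max\{f(A'x)+2\sigma,t\}\le f(x),\qquad\|Rx-Ax\|\le3\epsilon.$$

Thus $B=(1-\phi)A+\phi R$ belongs to $\mathfrak A$, $\rho(A,B)\le3\epsilon$, and $B(Z)\subset h(P)$. □

The last lemma is a form of the theorem of Lin and Sternfeld [6]. We need a mapping defined on all of $X$, so we include a proof.

**Lemma 2.5.** *If $C\subset X$ is bounded, closed, convex and not compact, then there is a uniformly continuous $T:X\to C$ with $\inf_{y\in X}\|y-Ty\|>0$.*

*Proof.* Since $C$ is not totally bounded, there are $c>0$ and points $e_n\in C$ with $\operatorname{dist}(e_n,E_{n-1})\ge c$, where $E_n=\operatorname{span}\{e_1,\dots,e_n\}$. Let $I_n=[e_n,e_{n+1}]$. The distance from $(1-a)e_n+ae_{n+1}$ to $E_{n-1}$ is at least $\max\{ac,\ c-a\operatorname{diam}C\}$. Hence there is $\delta>0$ such that

$$\operatorname{dist}(I_n,E_{n-1})\ge9\delta\quad\text{for all }n.\tag{2.5}$$

Define $\Gamma:\mathbb R\to C$ to be affine on each $[n,n+1]$, with $\Gamma(n)=e_n$ for $n\geq1$ and $\Gamma=e_1$ on $(-\infty,1]$. Put $d(y)=\operatorname{dist}(y,\Gamma(\mathbb R))$ and $\phi_n(y)=(4\delta-\operatorname{dist}(y,I_n))_+$. By (2.5), if $\|y-y'\|<\delta$ and $\phi_n(y)\phi_{n'}(y')>0$, then $|n-n'|\le1$. It follows that $\tau=\sum n\phi_n/\sum\phi_n$ is uniformly continuous on $\{d\le3\delta\}$, and that $|\tau(y)-n|\le1$ whenever $\phi_n(y)>0$. Writing $d=d(y)$ and $\tau=\tau(y)$, define

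$$Ty=\begin{cases}\Gamma(\tau+4),&d\le\delta,\\ \Gamma(\tau+12-8d/\delta),&\delta\le d\le2\delta,\\ (3-d/\delta)\,\Gamma(\tau-4)+(d/\delta-2)\,e_1,&2\delta\le d\le3\delta,\\ e_1,&d\ge3\delta.\end{cases}$$

This mapping is uniformly continuous. If $d\ge\delta$ and $Ty\in\Gamma(\mathbb R)$, then $\|y-Ty\|\ge\delta$. Two cases remain; in each, choose $n$ with $\phi_n(y)>0$. If $d\le\delta$, then $Ty\in I_k$ for some $k\ge n+3$. If $2\delta\le d\le3\delta$ and $\tau>5$, then $Ty\in E_{n-1}$. In both cases (2.5) gives $\|y-Ty\|\ge5\delta$. □

## 3. Proofs of Theorems 1.1 and 1.2.

*Proof of Theorem 1.1.* Fix $s<\ell$. The set $K_s$ is closed and nowhere dense.

Suppose that $A\in\mathfrak A$, $y\notin K_s$ and $Ay\in K_s$. There are points $z'\in D\setminus K_s$ arbitrarily close to $Ay$. By (F3), the segment $[Ay,z']$ contains a point $z$ with $s<f(z)<f(y)$. Lemma 2.1 now yields the following:

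(∗) If $y\notin K_s$, then an arbitrarily small change of $A$, confined to any given neighborhood of $y$, ensures that $Ay\notin K_s$.

The set $\{\mathbf A:A_n\cdots A_1x\notin K_s\}$ is weakly open by (F2). It is strongly dense, as we see by applying (∗) to $A_1,\dots,A_n$ in turn. Intersecting over all $n$ and all rational $s<\ell$, we obtain (b).

For (a), consider the open sets $G_n=\{A:A^nx\notin K_s\}$, so that $G_0=\mathfrak A$. Let $A\in G_{n-1}$ and $y=A^{n-1}x$. If $y=A^kx$ for some $k<n-1$, then $A^nx=A^{k+1}x\notin K_s$. Otherwise apply (∗) in a neighborhood of $y$ which contains none of the points $A^kx$, $k<n-1$. Thus $G_n$ is dense in $G_{n-1}$. By induction all the $G_n$ are dense, and (a) follows.

We turn to (c). If $f(x)\le\theta$, the limit is $\ell$ by (b). Otherwise let $t>\theta$ and $u\in\operatorname{int}K_t$. Consider a nonempty basic weakly open set $W$, which restricts only $A_1,\dots,A_n$. One possibility is that $A_n\cdots A_1x\in K_t$ for all $\mathbf A\in W$. If not, take $\mathbf A\in W$ with $y=A_n\cdots A_1x\notin K_t$, and use Lemma 2.1 to arrange that $A_{n+1}y=u$. In either case $W$ has a nonempty open subset on which the trajectory of $x$ enters $K_t$. Together with (b), this shows that the generic limit is $\ell$.

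Finally, let $\inf(f)<s<\ell$. Since $D$ is dense, $K_s$ contains two distinct points $z_1,z_2$. For each $N$ and $i\in\{1,2\}$, consider the set of those $\mathbf A$ for which

$$\|A_n\cdots A_1x-z_i\|<\|z_1-z_2\|/3\quad\text{for some }n\ge N.$$

It is weakly open, and it is weakly dense by (b) and Lemma 2.1. On the intersection of these sets the trajectory diverges. □

In the rest of this section the problem is well posed, and we normalize so that $x_*=0$ and $f(0)=0$. Every $A\in\mathfrak A$ fixes $0$, and the nondecreasing function

$$\alpha(r)=\inf\{f(x):x\in K,\ \|x\|\ge r\}$$

is positive for $r>0$. We precede the proof of Theorem 1.2 by two lemmata. The first uses the averaging argument of [11, Lemma 4.1].

**Lemma 3.1.** *For $\mathbf A\in\mathfrak M$ and $\gamma\in(0,1)$, the products of the mappings $A_{n\gamma}=(1-\gamma)A_n$ tend to $0$ uniformly on each $K_M$. The iterates of a generic $A\in\mathfrak A$ also tend to $0$ uniformly on each $K_M$.*

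*Proof.* The first assertion follows from the inequality $f(A_{n\gamma}\cdots A_{1\gamma}x)\le(1-\gamma)^nf(x)$. Consequently, the open set of those $A$ for which $\sup_{K_M}\|A^nx\|<\epsilon$ for some $n$ is dense. Since $A(K_M)\subset K_M$, this bound persists for all larger $n$. □

**Lemma 3.2.** *If $f$ is not continuous at $0$, then a generic $A\in\mathfrak A$ satisfies*

$$\inf\{\|Ax\|:x\in K_M,\ \|x\|\ge\eta\}>0\quad\text{for all }M,\eta>0.\tag{3.1}$$

*Proof.* For fixed $M$ and $\eta$ the condition is open, so it suffices to prove density. Choose $t\in(0,M]$ with $t<\alpha(\eta/2)$. Then $K_t\subset V(0,\eta/2)$.

Suppose first that $K_t$ is compact. Since $(t/c)K_c\subset K_t$ for $c\geq t$, all sublevel sets are compact. We claim that $K_0=\{0\}$ is a Z-set. Otherwise (2.1) shows that $K\subset\operatorname{span}P$. It also shows, on taking $v$ in the interior of $K$ with respect to its affine hull, that $0$ belongs to this interior. The dense convex set $D$ contains this interior, so $f$ would be continuous at $0$. The claim follows, and Lemma 2.4, applied with $s=0$ to $Z(t,M,\eta/2)$, gives density.

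Suppose now that $K_t$ is not compact, and let $\gamma\in(0,1)$. Apply Lemma 2.5 to $C=-\gamma(1-\gamma)^{-1}K_t$, and for $y\in K$ put

$$Ry=(1-\gamma)(y-Ty)\in(1-\gamma)y+\gamma K_t.$$

Then $\inf_y\|Ry\|>0$, $\|Ry-y\|\le\gamma d_K$ and $f(Ry)\le\max\{f(y),t\}$. Blend $A$ with $RA$, using a cutoff which equals $1$ for $\|x\|\ge\eta$ and $0$ for $\|x\|\le\eta/2$. The resulting mapping has the required property and lies within $\gamma d_K$ of $A$. □

*Proof of Theorem 1.2.* If $\theta>0$, then $f$ is positive at some point of $D$. By Theorem 1.1 and Baire's theorem, both (b) and (c) fail.

Now let $\theta=0$. Fix $M,t,\eta>0$ and put $Z=\{x\in K_M:\|x\|\ge\eta\}$. It suffices to prove the following two assertions and then intersect over rational parameters.

(I) The weak interior of $\{\mathbf A:A_n\cdots A_1(Z)\subset K_t\text{ for some }n\}$ is strongly dense in $\mathfrak M$.

(II) The interior of $\{A:A^n(Z)\subset K_t\text{ for some }n\}$ is dense in $\mathfrak A$.

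If $f$ is continuous at $0$, both follow from Lemma 3.1 and (F2). So assume that it is not. Since $\theta=0$, the set $\operatorname{int}K_t$ contains nonempty open sets on which both $f$ and the norm are as small as we please.

*Proof of* (I). Let $\mathbf A\in\mathfrak M$ and $\epsilon>0$. By Lemma 3.1, after an arbitrarily small strong perturbation there is $n$ such that $\|A_{n+1}\cdots A_1x\|\le\epsilon/2$ on $K_M$. By Lemma 3.2 and (F2), a further arbitrarily small perturbation makes $A_1,\dots,A_n$ satisfy (3.1), while $\|A_{n+1}\cdots A_1x\|\le\epsilon$ on $K_M$. There is then $\beta>0$ such that $\|A_n\cdots A_1x\|\ge\beta$ on $Z$.

Choose $u\in\operatorname{int}K_t$ with $\|u\|\le\epsilon$ and $f(u)<\alpha(\beta/2)$. Take a cutoff which equals $1$ on

$$\{y:\|y\|\ge\beta,\ \|A_{n+1}y\|\le\epsilon\}$$

and is positive only where $\|y\|>\beta/2$ and $\|A_{n+1}y\|<2\epsilon$. Use it to blend $A_{n+1}$ with the constant $u$. This changes $A_{n+1}$ by at most $3\epsilon$, and the new product of length $n+1$ maps all of $Z$ to $u$. Assertion (I) follows from (F2).

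*Proof of* (II). Here the same mapping acts at every step, so we must also control the trajectories which meet the transition regions of the cutoffs. By (F3), $K$ is not contained in a line. Hence every line meets $K$ in a nowhere dense set.

Let $A\in\mathfrak A$ and $\epsilon>0$. Choose $0<r<\min\{\epsilon,\eta\}$ so that $\|Ax\|\le\epsilon$ for $\|x\|\le5r$. Choose $w\in K$ with $0<\|w\|\le r/2$ and $f(w)<\alpha(r)$. Blend $A$ with $w$, using a cutoff which equals $1$ for $3r\le\|x\|\le4r$ and is positive only for $2r<\|x\|<5r$. Then approximate the result by a mapping $A'$ which has the generic properties of Lemmata 3.1 and 3.2. We can arrange that $\rho(A,A')\le3\epsilon$ and

$$\|A'x-w\|\le\|w\|/2\quad\text{for }3r\le\|x\|\le4r.\tag{3.2}$$

Choose $n$ and $0<\beta\le\|w\|/2$ such that

$$\|(A')^nx\|\le r\ \text{ for }x\in K_M,\qquad\|A'x\|\ge\beta\ \text{ for }x\in K_M,\ \|x\|\ge r.\tag{3.3}$$

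Next choose $u_0,u_1,u_2\in\operatorname{int}K_t$, each of norm at most $\beta/2$, successively as follows.

- Take $u_0\notin\mathbb Rw$ with $f(u_0)<\alpha(r)$. Put $\Gamma_0=[w,u_0]$ and $\beta_0=\operatorname{dist}(0,\Gamma_0)>0$.
- Take $u_1$ outside $\mathbb Ru_0$ and outside the line through $w$ and $u_0$, with $f(u_1)<\alpha(\beta_0/2)$. Put $\Gamma_1=[u_0,u_1]$ and $\beta_1=\operatorname{dist}(0,\Gamma_1)>0$.
- Take $u_2$ with $f(u_2)<\alpha(\beta_1/2)$.

Note that $\beta_0\le\beta/2$ and $\Gamma_0\cap\Gamma_1=\{u_0\}$. Fix $\delta>0$ such that $V(u_i,2\delta)\subset K_t$ for $i=0,1,2$, and put $Y=\Gamma_1\setminus V(u_0,\delta)$.

Let $c:[0,\infty)\to K$ be a piecewise affine path which

- equals $0$ on $[0,\beta_0/2]$ and moves from $0$ to $u_1$ on $[\beta_0/2,\beta_0]$,
- equals $u_1$ on $[\beta_0,2r]$,
- runs along $\Gamma_1$ and then along $\Gamma_0$ on $[2r,3r]$, and equals $w$ afterwards.

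Our choices ensure that $f(c(\|x\|))\le f(x)$ for all $x\in K$. Blend $A'$ with $x\mapsto c(\|x\|)$, using a cutoff which equals $1$ for $\|x\|\le3r$ and $0$ for $\|x\|\ge4r$. Then blend the result with the constant $u_2$, using a cutoff which equals $1$ on $Y$ and vanishes on

$$\Gamma_0\cup\{\|x\|\le\beta_1/2\}\cup\{\|x\|\ge\beta\}.$$

This is possible because the latter set is at a positive distance from $Y$.

Call the resulting mapping $B\in\mathfrak A$. We have $Bx=A'x$ for $\|x\|\ge4r$ and $\|Bx\|\le4\epsilon$ for $\|x\|\le4r$. Hence $\rho(A,B)\le5\epsilon$. Moreover,

$$B=u_1\ \text{ on }\ \Gamma_0\cup\{\beta\le\|x\|\le2r\},\qquad B=u_2\ \text{ on }Y.\tag{3.4}$$

Let $x\in Z$, and let $k\geq0$ be the first index for which $y=B^kx$ satisfies $\|y\|\le4r$. Up to this index the trajectory agrees with that of $A'$. By (3.3), $k\le n$ and $\|y\|\ge\beta$. There are three cases.

- If $\|y\|\le2r$, then $By=u_1$.
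- If $2r\le\|y\|\le3r$, then $By\in\Gamma_0\cup Y\cup V(u_0,\delta)$.
- If $3r\le\|y\|\le4r$, then $\beta\le\|By\|\le r$ by (3.2).

By (3.4), in every case $By$ or $B^2y$ lies in one of the balls $V(u_i,\delta)$. It follows from (F2) that if $C\in\mathfrak A$ is sufficiently close to $B$, then every trajectory of $C$ starting in $Z$ enters $K_t$ within $n+2$ steps. This proves (II) and Theorem 1.2. □

## 4. Proofs of Theorems 1.3–1.5.

*Proof of Theorem 1.3.* If $K_s$ is a Z-set, intersect the open dense sets of Lemma 2.4 over all rational $M\ge t>s$ and $\eta>0$. No mapping in this intersection sends a point of $D\setminus K_s$ into $K_s$.

Suppose that $K_s$ is not a Z-set. There are then a polytope $P\subset D$ and $\epsilon>0$ such that every continuous mapping $P\to K$ within $\epsilon$ of the inclusion meets $K_s$. Choose $w\in D$ and numbers $s<t'<t<f(w)$. Put $P'=P\cap K_t$, a nonempty compact convex set. Let $\delta\in(0,\epsilon)$ be smaller than the distance between $K_s$ and the compact set $\{p\in P:f(p)\ge t'\}$.

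We claim that every continuous $g:P'\to K$ within $\delta$ of the inclusion meets $K_s$. Indeed, by (F3) there is a continuous $\psi:P\to[0,1]$ which equals $1$ where $f\le t'$ and $0$ where $f\ge t$. Consider the mapping $p\mapsto p+\psi(p)(g(p)-p)$, extended by the identity outside $P'$. It is continuous on $P$ and within $\epsilon$ of the inclusion. If $g$ avoided $K_s$, this mapping would avoid $K_s$ too, which is impossible.

For small $\lambda>0$, the compact set $Q=(1-\lambda)w+\lambda P'$ lies in $D\setminus K_t$. Since $P'$ is finite-dimensional, there is a Lipschitz retraction $\pi:X\to P'$. Blend the identity with

$$x\mapsto\pi\big((x-(1-\lambda)w)/\lambda\big),$$

using a cutoff which equals $1$ on $Q$ and $0$ on $K_t$. We obtain $A\in\mathfrak A$ with $A((1-\lambda)w+\lambda p)=p$ for all $p\in P'$. By the claim, every $B\in\mathfrak A$ with $\rho(A,B)<\delta$ maps some point of $Q$ into $K_s$.

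Finally, if $x\in D$ and $f(Ax)<f(x)$, then there is a rational $s$ with $f(Ax)<s<f(x)$. The last assertion of the theorem therefore follows from the first two. □

*Proof of Theorem 1.4.* If $K$ is not compact, then no set $(1-\lambda)p+\lambda K$ with $\lambda>0$ is contained in a compact sublevel set. Under either hypothesis of (a), Lemma 2.2 thus shows that every $K_s$ is a Z-set, and Theorem 1.3 applies.

For (b), apply Lemma 2.3 and Theorem 1.3 at all rational levels $s\in(\inf(f),\theta)$. If $f(Ax)<\min\{f(x),\theta\}$, then $A$ maps $x\notin K_s$ into $K_s$ for one of these levels. □

*Proof of Theorem 1.5.* By weak compactness, $f$ attains its minimum at some point $x_*$. We may assume that $f(x_*)=0$.

The strict contractions $(1-\gamma)A+\gamma x_*$ are dense in $\mathfrak N$. Hence, for each $k$, the open set of those $A$ with $\operatorname{diam}A^n(K')<1/k$ for some $n$ is dense. The sets $A^n(K')$ are nested, and each contains the minimum point $A^nx_*$. This proves the convergence assertion.

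For conservation, fix $0<s<t\le M$ and $\eta>0$ such that $Z=K'\cap Z(t,M,\eta)$ is nonempty. As in the proof of Theorem 1.3, it suffices to show that the open set $\{B\in\mathfrak N:\operatorname{dist}(B(Z),K_s)>0\}$ is dense. Let $A\in\mathfrak N$ and $\epsilon\in(0,\eta)$, and put

$$U=\{x\in K':\operatorname{dist}(x,Z)<\epsilon/2\}.$$

Note that $f>t$ on $U$.

*Step 1. Smoothing.* Choose $L>8M/(3\epsilon)$ and define the convex, $L$-Lipschitz function

$$g(p)=\min_{q\in K}\{f(q)+L\|p-q\|\},\qquad p\in X.$$

Let $Sy$ be the minimum point of $p\mapsto g(p)+L\|y-p\|^2/(2\epsilon)$. As a proximal mapping, $S$ is nonexpansive [7].

Let $y\in K$ and $p=Sy$, and let $q$ attain the minimum in the definition of $g(p)$. The pair $(p,q)$ minimizes

$$\Phi(p,q)=f(q)+L\|p-q\|+\frac{L}{2\epsilon}\|y-p\|^2.$$

Minimizing in $p$ alone, we see that either $p=q$ and $\|y-p\|\le\epsilon$, or $p\in[y,q]$ and $\|y-p\|=\epsilon$. Comparison with $\Phi(y,y)$ gives $f(q)\le f(y)$. Thus

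$$Sy\in K,\qquad\|Sy-y\|\le\epsilon,\qquad f(Sy)\le f(y).$$

If $p\neq q$, then $\Phi(p,q)\ge\epsilon L/2$. On the other hand, if $\operatorname{dist}(y,K_M)\le\epsilon/2$, then $\min\Phi\le M+\epsilon L/8<\epsilon L/2$. For such $y$ we therefore have $p=q$ and $f(Sy)=g(Sy)$.

Choose $\gamma\in(0,1)$ with $\gamma d_K\le\epsilon$, and put $A'x=S((1-\gamma)Ax+\gamma x_*)$. Then $A'\in\mathfrak N$ is $(1-\gamma)$-Lipschitz and lies within $2\epsilon$ of $A$. For $x\in U$, the point $(1-\gamma)Ax+\gamma x_*$ is within $\epsilon/2$ of $K_M$, so

$$g(A'x)=f(A'x)\le(1-\gamma)f(x).$$

Put $t'=(s+t)/2$, $\sigma=\min\{\gamma t,\ t-t'\}$ and $\tau(x)=\max\{g(A'x),t'\}$. The function $\tau$ is $L$-Lipschitz, and

$$f(A'x)\le\tau(x)\le f(x)-\sigma\quad\text{for }x\in U.\tag{4.1}$$

*Step 2. Projection onto the epigraph.* Put $\kappa=\gamma/(2L)$ and choose $\lambda\in(0,1)$ with

$$\lambda d_K\le\min\{\kappa\sigma,\ \gamma\epsilon/4\}.\tag{4.2}$$

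Take $v_0\in K$ outside the affine hull of $D$. The weakly compact sets $(1-\lambda)K_M+\lambda v_0$ and $K_M$ are disjoint, so they are at a positive distance from each other. Since $D$ is dense, there is $v\in D$ with

$$\beta:=\operatorname{dist}\big((1-\lambda)K_M+\lambda v,\ K_M\big)>0.\tag{4.3}$$

Let $P_E$ be the metric projection of the Hilbert space $X\times\mathbb R$ onto the closed convex set

$$E=\{(y,\kappa b):y\in K,\ f(y)\le b\}.$$

For $x\in K'$ define $w(x)$, $Rx$ and $a(x)$ by

$$w(x)=(1-\lambda)A'x+\lambda v,\qquad (Rx,\kappa a(x))=P_E\big(w(x),\kappa\tau(x)\big).$$

The Lipschitz constant of $R$ is at most $1-\gamma+\kappa L=1-\gamma/2$.

For $x\in U$, the point $(A'x,\kappa\tau(x))$ belongs to $E$ by (4.1). Since $P_E$ is nonexpansive, we obtain $\|Rx-A'x\|\le\lambda d_K$ and $\kappa|a(x)-\tau(x)|\le\lambda d_K$. By (4.1) and (4.2),

$$f(Rx)\le a(x)\le f(x)\quad\text{for }x\in U.\tag{4.4}$$

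Put $\phi(x)=(1-2\operatorname{dist}(x,Z)/\epsilon)_+$ and $B=(1-\phi)A'+\phi R$. By (4.4), $B$ maps $K'$ into itself and does not increase $f$. If $x,x'\notin U$, then $Bx-Bx'=A'x-A'x'$. If $x'\in U$, the identity

$$Bx-Bx'=(1-\phi(x))(A'x-A'x')+\phi(x)(Rx-Rx')+(\phi(x)-\phi(x'))(Rx'-A'x')$$

and (4.2) give

$$\|Bx-Bx'\|\le\Big(1-\frac\gamma2+\frac2\epsilon\lambda d_K\Big)\|x-x'\|\le\|x-x'\|.$$

Hence $B\in\mathfrak N$, and $B$ lies within $3\epsilon$ of $A$.

*Step 3. Separation from $K_s$.* Let $x\in Z$, and abbreviate $w=w(x)$, $a=a(x)$ and $\tau=\tau(x)$. Then $Bx=Rx$. By (4.4) we have $0\le a\le M$ and $Bx\in K_M$, so $\|w-Bx\|\ge\beta$ by (4.3). The variational inequality for $P_E$ reads

$$\langle w-Bx,\ y-Bx\rangle\le\kappa^2(a-\tau)(b-a)\quad\text{whenever }y\in K,\ f(y)\le b.\tag{4.5}$$

Take $y=w$ and $b=N:=M+f(v)+1$. Since $0<N-a\le N$, this gives $\kappa^2(a-\tau)\ge\beta^2/N$. In particular, $a>\tau\ge t'$. Now take any $y\in K_s$ and $b=s$ in (4.5). We obtain

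$$\frac{\beta^2}{N}(t'-s)\le\kappa^2(a-\tau)(a-s)\le\langle Bx-w,\ y-Bx\rangle\le d_K\|y-Bx\|.$$

The left-hand side is positive and independent of $x$ and $y$. Thus $\operatorname{dist}(B(Z),K_s)>0$, and Theorem 1.5 is proved. □

## 5. Examples.

**Example 5.1.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $K$ be the unit ball of $L^2(\Omega)$. Put $f(u)=\int_\Omega|\nabla u|^2$ for $u\in H_0^1(\Omega)$ and $f(u)=+\infty$ otherwise. The sublevel sets are compact by Rellich's theorem. By Theorem 1.4(a) and Lemma 3.1, a generic $A\in\mathfrak A$ satisfies

$$\|A^nu\|_{L^2}\to0\quad\text{and}\quad\int_\Omega|\nabla A^nu|^2=\int_\Omega|\nabla u|^2\quad\text{for all }u\in K\cap H_0^1(\Omega)\text{ and all }n.$$

By Theorem 1.5, the same is true of a generic nonexpansive descent mapping.

Theorem 1.4(a) and Lemma 3.1 also apply to the total variation on the unit ball of $\{u\in L^1(\Omega):\int u=0\}$. They apply as well to the entropy relative to Lebesgue measure on the probability measures on $[0,1]$, embedded in $\ell^2$ by $\mu\mapsto(2^{-k}\int x^k\,d\mu)_{k\ge0}$. In this last case $K$ is compact, but every set $(1-\lambda)p+\lambda K$ contains measures with atoms, whose entropy is infinite.

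**Example 5.2.** Let $X=\ell^2$, with unit vectors $e_k$. Put $(x,y)=\sum k^2x_ky_k$, $|x|=(x,x)^{1/2}$ and $K=\{x:|x|\le1\}$. The set $K$ is compact, and the points with $|x|=1$ are dense in it.

The function $f(x)=|x|^2$ satisfies (H), and $\theta=1=\sup f$. It satisfies all the hypotheses of [11] except continuity at $x_*=0$. By Theorem 1.4(b), a generic $A\in\mathfrak A$ is conservative. By Theorem 1.1(c), for each $x\ne0$ the trajectory of a generic sequence in the weak topology diverges. Thus the continuity hypothesis cannot simply be deleted from the generic convergence theorem for infinite products [11, Theorem 1.3].

The threshold can also lie strictly between the extreme values. For $f(x)=|x-e_1/2|^2$ we have $f(x)\le5/4-x_1$, with equality when $|x|=1$. Hence $\theta=1/4$, while $\inf(f)=0$ and $\sup f=9/4$.

**Example 5.3.** Let $K=\{x\in\ell^2:\sum k|x_k|\le1\}$ and $f(x)=\sup_kk|x_k|$. The problem is well posed with $x_*=0$. The function is discontinuous there, because $f(e_k/k)=1$. However, $f\le2/N$ in a neighborhood of $N^{-1}\sum_{k\le N}e_k/k$. Hence $\theta=0$, and Theorem 1.2 shows that a generic descent mapping minimizes $f$ from every initial point.

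**Example 5.4.** Let $K$ be as in Example 5.2, and let $\{v_j\}_{j=1}^\infty$ be dense in $K$ with $|v_j|=1$. Put

$$f(x)=\sup_j\Big(1-100^j\big(1-(x,v_j)\big)\Big)_+.$$

Each function $x\mapsto(x,v_j)$ is continuous on $K$, so $f$ is convex and lower semicontinuous. We have $0\le f\le1$, $f(0)=0$ and $f(v_j)=1$. Hence $\theta=1$. By Theorem 1.1, for each fixed $x$ a generic $A$ preserves $f$ along the trajectory of $x$.

If $f(x)>0$, then $|x-v_j|<\sqrt2\cdot10^{-j}$ for some $j$. The first coordinates of all such points therefore lie in a set of measure at most $2\sqrt2/9<1$. A continuous mapping $[-e_1,e_1]\to K$ within $1/2$ of the inclusion takes all first coordinates in $[-1/2,1/2]$, so it meets $K_0$. Thus $K_0$ is not a Z-set.

By Theorem 1.3, every mapping in some nonempty open subset of $\mathfrak A$ sends a point with $f>0$ to a minimum point. Consequently (H) cannot be omitted from Theorem 1.4(b), and "Z-set" cannot be replaced by "nowhere dense set" in Theorem 1.3.
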